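# Training Two-Layer ReLU Networks is ∃ℝ-Complete on Prescribed Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertschinger, Hertrich, Jungeblut, Miltzow and Weber [NeurIPS 2023] proved that it is ∃ℝ-complete to decide whether a fully connected two-layer ReLU network of given width fits a data set exactly. Their reduction chooses the inputs as well as the labels. We show that choosing the labels is enough. In every fixed dimension, an existential sentence about the reals can be encoded in polynomial time into labels on *any* set of sufficiently, but only polynomially, many rational points. Here the number of outputs grows with the sentence and, as in their model, there are no output biases or skip connections. Two outputs suffice on full square grids, on all sufficiently dense planar sets in general position, and with high probability on polynomially many rounded Gaussian samples in any dimension $d\ge2$. Two is optimal unless NP = ∃ℝ. All results concern exact fitting, with labels chosen after the inputs.

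## 1 Introduction

An instance of neural network training has three parts: an architecture, a set of inputs, and their labels. A hardness proof is more informative the fewer of these parts it has to design.

Abrahamsen, Kleist and Miltzow [2] designed all three to show that training is complete for ∃ℝ, the class of problems that reduce to solving polynomial equations over the reals. Bertschinger, Hertrich, Jungeblut, Miltzow and Weber [7] removed the need for a special architecture. They proved ∃ℝ-completeness for fully connected networks with one hidden ReLU layer, two input neurons and two output neurons.

Their inputs, however, are very special. Most come in collinear triples, and the others sit where several prescribed lines meet. This degeneracy drives the proof. A variable is the slope of a linear piece of the network, and three non-collinear inputs in that piece would determine it. In applications the inputs are often pixels or random samples, and positive results in learning theory commonly assume that they are Gaussian. One could hope that on such inputs the problem falls back into NP.

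We show that it does not, unless NP = ∃ℝ. If the number of outputs may grow, then in fixed dimension *every* sufficiently large input set carries hard labels. For grids, dense planar sets in general position and Gaussian samples, two outputs are enough. On these inputs the threshold found in [7], between one output and two, stays where it was.

**Outline.** Section 2 fixes definitions and Section 3 states the results. Section 4 discusses their scope, and Section 5 covers earlier work. Section 6 explains the ideas. Sections 7 to 10 contain the proofs.

## 2 Preliminaries

**Neural Networks.** We use the model of [7]. A *network* with $d$ input neurons, $m$ hidden neurons and $k$ outputs computes
$$f(x)=\sum_{j=1}^m c_j\,\mathrm{ReLU}(w_j(x)),\qquad \mathrm{ReLU}(t)=\max\{0,t\},$$
where $c_j\in\mathbb R^k$ and $w_j\colon\mathbb R^d\to\mathbb R$ is affine. We write $\hat x=(1,x)$ as a column, identify affine functions with rows, and identify affine maps with matrices. Thus $c_jw_j$ is a matrix of rank at most one.

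Neuron $j$ is *active* at $x$ if $w_j(x)>0$. It *switches* between two points if it is active at exactly one of them. In that case $w_j$ is non-constant and has a zero on the segment joining them.

**Definition 1.** An instance of Exact-Fit consists of a finite *input set* $X\subset\mathbb Q^d$, *labels* $y\colon X\to\mathbb Q^k$, and a number $m$ in unary. The question is whether some network with $m$ hidden neurons satisfies $f(x)=y(x)$ for all $x\in X$.

This is the problem Train-F2NN of [7] with ReLU activations and target error zero.

**Existential Theory of the Reals.** An ETR sentence asserts that a Boolean combination of integer polynomial equations and inequalities has a real solution. The class ∃ℝ consists of the problems that reduce in polynomial time to deciding such sentences. It contains NP and is believed to be larger; see [21].

**Definition 2.** A *labeling reduction* is a deterministic polynomial-time algorithm that receives an ETR sentence $\Phi$ of length $n\ge2$ and an input set $X$. It returns labels $y$ on $X$ and a number $m$. It is *correct* for $(\Phi,X)$ if $(X,y,m)$ is a yes-instance exactly when $\Phi$ is true.

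A labeling reduction cannot add, delete or move an input.

## 3 Results

Our first theorem assumes nothing about the position of the inputs.

**Theorem 3.** *For every fixed $d\ge1$ there are a constant $c$ and a labeling reduction that is correct for every $X\subset\mathbb Q^d$ with $|X|\ge n^c$. The numbers of hidden neurons and of outputs are polynomial in $n$.*

Hence Exact-Fit stays ∃ℝ-complete when its input sets are restricted to any sequence $X_1,X_2,\ldots\subset\mathbb Q^d$ such that $|X_N|\ge N$ and $X_N$ is computable in time polynomial in $N$.

For the next theorem, call $X\subset\mathbb R^2$ *$\delta$-dense* if it meets every closed axis-parallel square of side $\delta$ inside $[0,1]^2$.

**Theorem 4.** *There is a constant $c$ such that each of the following classes has a correct labeling reduction with two outputs:*

1. *the grids $\{0,\dots,L\}^2$ with $L\ge n^c$, where the labels can be taken to be integers with $O(\log L)$ bits;*
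2. *the $n^{-c}$-dense sets $X\subset\mathbb Q^2$ without three collinear points.*

In particular, exactly representing a two-channel image by a two-layer network of given width is ∃ℝ-complete. For random inputs, the dimension may grow too.

**Theorem 5.** *Fix a probability density $\phi$ on $\mathbb R$ that is bounded above and is bounded away from zero on $[0,1]$, such as the standard Gaussian. There are a constant $c$ and a labeling reduction with two outputs with the following property. Let $d\ge2$, $N\ge(dn)^c$ and $b\ge c\log N$. Let $X$ consist of $N$ points in $\mathbb R^d$ whose coordinates are drawn independently from $\phi$ and rounded down to multiples of $2^{-b}$. With probability at least $1-1/N$, the reduction is correct on $X$ for all sentences of length $n$.*

Algebraic weights are unavoidable on all these inputs.

**Corollary 6.** *For every real algebraic number $\zeta$ there is an $n$ such that each input set covered by Theorem 3 or 4 for this $n$ has labels and a width $m$ with the following property. An exact fit exists, and the weights and biases of every exact fit generate a field containing $\zeta$. The same holds with probability at least $1-1/N$ in the setting of Theorem 5. For Theorems 4 and 5, two outputs suffice.*

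## 4 Discussion

**Number of Output Neurons.** With one output, Exact-Fit is in NP by the method of Arora et al. [5]. So Theorems 4 and 5 use the fewest outputs possible, unless NP = ∃ℝ. We do not know whether two outputs suffice on every large planar set in general position.

**Number of Input Neurons.** Theorem 3 includes $d=1$. This case was left open in [7], and the theorem covers it when the number of outputs is part of the instance. Our exponent $c$ depends on $d$ in Theorem 3, but not in Theorem 5.

**Other Architectures.** The proof of Theorem 3 uses that the model of [7] has no output biases or skip connections. If an arbitrary affine map may be added to $f$, all instances from that proof become yes-instances. Theorems 4 and 5 hold with or without such a map.

**Relation to Learning Theory.** Our labels depend on the sample. In the two-output instances, an explicit rational network of the given width even fits all but polynomially many (in $n$) of the points, however large $X$ is. Thus we claim no hardness of generalization. The results say that assumptions on the inputs alone do not make exact training easier.

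**Labels and Data Size.** The instances of [7] have 13 distinct labels and a number of data points linear in $m$. We give up both properties in exchange for prescribed inputs.

## 5 Related Work

**Complexity of Neural Network Training.** The closest result is [7], which strengthens [2]. Goel et al. [17] prove NP-hardness for few neurons in high dimension. Froese and Hertrich [16] prove it for two input neurons and one output. Hankala et al. [19] study other activation functions, and Doron-Arad and Mossel [14] study training in the bit model. To our knowledge, every earlier ∃ℝ-hardness proof for training designs its inputs.

**Random Inputs.** Gaussian inputs enable several learning algorithms [9, 12]. In the other direction, Li, Zadik and Zampetakis [20] show that learning one hidden layer from noisy Gaussian samples is hard under a lattice assumption. There the target is fixed before the sample is drawn. Erickson, van der Hoog and Miltzow [15] show that perturbing an instance often removes the need for high precision. In Theorem 5 only the inputs are random.

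**Borrowed Ideas.** From [7] we take three ideas: a tight count of neurons dictates their positions, crossing stripes interact linearly at a data point, and neurons shared by two outputs create nonlinearity. The affine term produced by reversing a neuron is central to the work of Dereich and Kassing [13] on minimal representations. Lemma 9 is a variant of the same-type lemma [6, 10] and of mutually avoiding sets [4]. Forcing equalities by a closed cycle of inequalities is familiar from packing problems [3].

## 6 Proof Ideas

In both reductions the labels come from a *discontinuous* piecewise affine function. Across a hyperplane it jumps by an affine map, that is, by a matrix. Each neuron contributes a matrix of rank one, so a jump of rank $\rho$ costs $\rho$ neurons. These can be squeezed between the inputs. There is a continuum of ways to write a matrix of rank $\rho\ge2$ as a sum of $\rho$ rank-one matrices. Our variables live in this choice, which the surrounding inputs cannot see.

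**Arbitrary Inputs.** Reversing some of the neurons of a jump $A$ changes the network everywhere by $-AP$, where $P$ is an idempotent matrix. The labels therefore impose an equation $\sum_iA_iP_i=B$ on idempotents, and with enough outputs such equations are ∃ℝ-hard. To exclude other uses of the neurons, we find small clusters of inputs such that no hyperplane meets more clusters than the intended ones do.

**Two Outputs.** Now one global equation is too little. Instead, we let the thin stripe between the two neurons of a jump contain two inputs. We cannot ask for a third, since $X$ may be in general position. So each stripe is an edge of a graph, each variable occurs only twice, and there is no direct way to copy a value. We overcome this with paths that transport a vector and lose part of its first coordinate unless the vector lies on a prescribed curve. In a closed network nothing can be lost, so all curve constraints hold exactly.

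## 7 ∃ℝ-Membership and a Normal Form

**Proposition 7** ([2]). *Exact-Fit is in ∃ℝ.*

Indeed, one quantifies over the weights and over the value of each neuron at each input.

A *square system* is a list of equations of the forms $Z=1$, $Z+Z'=Z''$ and $Z^2=Z'$, all of whose real solutions have coordinates in $[-16,16]$.

**Lemma 8.** *Every ETR sentence can be turned in polynomial time into a square system that is solvable if and only if the sentence is true.*

*Proof.* It is ∃ℝ-hard to decide whether equations of the forms $Z=1$, $Z+Z'=Z''$ and $ZZ'=1$ have a solution with all variables in $[1/2,2]$ [1, Theorem 7]. Express each range condition by $Z=\frac12+U^2$ and $Z+V^2=2$ with new variables $U,V$. Replace $ZZ'=1$ by $(Z+Z')^2=Z^2+Z'^2+2$. Obtain $\frac12$ and $2$ from $1$ by additions, and give each subexpression its own variable. No value exceeds 16 in absolute value. ∎

From now on $\Phi$ is a square system, and $n$ bounds its numbers of variables and equations.

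## 8 ∃ℝ-Hardness on Arbitrary Inputs

In this section $d$ is fixed, and constants may depend on it.

### 8.1 Geometry of the Input Set

We use a theorem of Chazelle and Welzl [11]. Given $N$ points in general position in $\mathbb R^r$, with $r$ fixed, one can compute in polynomial time a spanning path such that every hyperplane strictly separates the endpoints of $O(N^{1-1/r}\log N)$ edges.

**Lemma 9.** *There is a constant $c$ with the following property. Given $q,s\ge2$ and $X\subset\mathbb Q^d$ with $|X|\ge(qs)^c$, one can find in polynomial time a rational flat of dimension $r\ge1$ and $q$ disjoint $s$-element subsets of $X$ in it, called* sites, *such that within the flat:*

- *(S1) any $r+1$ points of the sites are affinely independent;*
- *(S2) the hyperplane through $r$ points of the sites separates no site that contains none of these points.*

*Proof.* Let $N$ be a sufficiently large polynomial in $qs$. We first find a flat containing $N$ points of $X$ in general position.

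Suppose an $r$-dimensional flat contains at least $N^{r(r+1)/2}$ points of $X$. For large $c$ this holds initially with $r=d$. Greedily choose a maximal subset of them in which any $r+1$ or fewer points are affinely independent. If it has at least $N$ points, stop. Otherwise the points in the flat are covered by at most $N^r$ proper subflats. We pass to an $(r-1)$-dimensional flat containing the richest of these and repeat. The process stops at $r=1$ at the latest.

Cut a Chazelle–Welzl path on the $N$ points into $\lfloor N/s\rfloor$ blocks of $s$ consecutive points. A hyperplane that contains no point of a block but separates it must cross one of its edges. Choose $q$ distinct blocks at random. Fix $r$ positions in the chosen blocks, and one chosen block containing none of them. The probability that they violate (S2) is $O(sN^{-1/r}\log N)$. So the expected number of violations is
$$O\bigl((qs)^{r+1}N^{-1/r}\log N\bigr)<1.$$
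Each violation involves at most $r+1$ blocks. Hence the method of conditional expectations finds a good choice in polynomial time. ∎

Fix a rational affine projection onto the flat, and identify the flat with $\mathbb R^r$. Our labels depend only on the projected input. A fit of the projected data gives a fit of $X$ by composition. Conversely, a fit of $X$ restricts to a network on the flat that fits the sites, and we will use nothing more. So we assume $X\subset\mathbb Q^r$ and put $\rho=r+1$.

**Lemma 10.** *The sites have the following properties.*

1. *No hyperplane meets the convex hulls of $r+1$ sites.*
2. *Let $C_0,\dots,C_r$ be distinct sites and let $x^-,x^+\in C_1$ be distinct. Let $w\neq0$ be an affine function with a zero on the segment $x^-x^+$ and a zero in each of $\operatorname{conv}C_2,\dots,\operatorname{conv}C_r$. Let $x^0\in C_0$. Then the sign of $(w(x^+)-w(x^-))\,w(x^0)$ is nonzero and independent of $w$ and $x^0$.*

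*Proof.* By (S1), the determinant of $r+1$ distinct site points in homogeneous coordinates is nonzero. Suppose one of them is the only representative of its site. By (S2), replacing it by another point of that site preserves the sign. By multilinearity, all such representatives may be replaced by arbitrary points of the respective convex hulls. This proves (1).

For (2), let $z_1,\dots,z_r$ be the given zeros. Then $w(x)=\kappa\det(\hat z_1,\dots,\hat z_r,\hat x)$ for some $\kappa\ne0$. Since $z_1$ lies on the segment $x^-x^+$, the product in question equals
$$\kappa^2\,\det(\hat x^-,\hat z_2,\dots,\hat z_r,\hat x^+)\,\det(\hat z_1,\dots,\hat z_r,\hat x^0).$$
Both determinants have a fixed nonzero sign. ∎

### 8.2 The Bundle Gadget

We build $K$ *bundles* of $\rho$ neurons each, so $m=\rho K$. Each bundle gets $r$ sites of its own, and there is one further site $C_0$. All sites have size $s\ge 2r(m+1)^r+2r+2$.

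By the ham sandwich theorem, some hyperplane leaves at most half of each site of bundle $i$ in each open side. It contains at most $r$ site points. After a perturbation we obtain a rational row $h_i$ that has no zero on $X$ and has more than $r(m+1)^r$ points of each of these sites on each side. As the dimension is fixed, $h_i$ can be found by enumerating the hyperplane partitions of $X$. By Lemma 10(1), it has constant sign on every other site. We choose it to be negative on $C_0$.

Let $\Gamma_i$ be the open cone of rows that have the same signs on $X$ as $h_i$. Choose rational rows $a_i\in\Gamma_i$ such that $a_i$ is not a multiple of $h_i$ and any $\rho$ of the $a_i$ are linearly independent. They can be found one at a time in the form $h_i+(\theta,\dots,\theta^\rho)$ with small $\theta$, since each forbidden subspace excludes at most $\rho$ values of $\theta$.

Choose a rational column $u_i$ with $a_iu_i=1$ and $h_iu_i=0$, and put $P_i^0=u_ia_i$. Call a $\rho\times\rho$ matrix $P$ *admissible* for bundle $i$ if
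$$P^2=P,\qquad \operatorname{rank}P=1,\qquad a_iP\in\Gamma_i,\qquad h_i(I-P)\in\Gamma_i .$$
The last two conditions are strict linear inequalities that $P_i^0$ satisfies. So we can compute a rational $\eta>0$ such that, for every $i$, all rank-one idempotents within entrywise distance $\eta$ of $P_i^0$ are admissible.

**Lemma 11.** *Let $A_1,\dots,A_K,B\in\mathbb Q^{k\times\rho}$. Suppose that each $A_i$ has rank $\rho$ and that the column spaces of the $A_i$ pairwise intersect in $\{0\}$. Label $X$ by*
$$y(x)=\Bigl(\sum_{i:\,h_i(x)>0}A_i-B\Bigr)\hat x .$$

1. *If admissible matrices $P_i$ satisfy $\sum_iA_iP_i=B$, then $m$ neurons fit the data.*
2. *If $m$ neurons fit the data on the sites, then there are idempotent matrices $P_i$ with $\sum_iA_iP_i=B$.*

*Proof.* (1) Fix $i$ and put $w_1=a_iP_i$. Then $P_i=v_1w_1$ for a column $v_1$ with $w_1v_1=1$. The space of rows annihilating $v_1$ contains $h_i(I-P_i)\in\Gamma_i$. It therefore has a basis $w_2,\dots,w_\rho$ inside $\Gamma_i$. Let $v_1,\dots,v_\rho$ be the basis dual to $w_1,\dots,w_\rho$. On $X$, the function
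$$A_iv_1\,\mathrm{ReLU}(-w_1(x))+\sum_{l\ge2}A_iv_l\,\mathrm{ReLU}(w_l(x))$$
equals $(A_i-A_iP_i)\hat x$ where $h_i>0$, and $-A_iP_i\hat x$ where $h_i<0$. Summing over $i$ gives the labels.

(2) The $m$ neurons have at most $(m+1)^r$ activation patterns on $\mathbb R^r$. Consider a site of bundle $i$. On each side of $h_i$ it contains $r+1$ points with a common pattern. These points are affinely independent. So the affine map $\sum_{j\text{ active}}c_jw_j$ of that pattern equals the affine map defining the labels there. Choose one such point $x^-$ on the negative side and one such point $x^+$ on the positive side. Subtracting gives
$$A_i=\sum_{j\text{ switches}}\epsilon_jc_jw_j,\tag{1}$$
where $\epsilon_j=1$ if neuron $j$ is active at $x^+$, and $\epsilon_j=-1$ if it is active at $x^-$.

Since $A_i$ has rank $\rho$, at least $\rho$ neurons switch at each of the $rK$ bundle sites. By Lemma 10(1), each of the $\rho K$ neurons switches at no more than $r$ sites. Both bounds must therefore be tight. In particular, (1) has exactly $\rho$ terms, and its vectors $c_j$ form a basis of the column space of $A_i$. So no neuron switches at sites of two different bundles. The neurons are thus partitioned among the bundles, and each switches at all $r$ sites of its bundle.

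Use (1) at the first site of bundle $i$, and write $\epsilon_jc_j=A_iv_j$. As $A_i$ is injective, $\sum_jv_jw_j=I$. Hence the $v_j$ and $w_j$ are dual bases, and
$$P_i=\sum_{j:\,\epsilon_j=-1}v_jw_j$$
is idempotent. Compare $w_j$ with $h_i$ using Lemma 10(2). This shows that neuron $j$ is inactive on $C_0$ if $\epsilon_j=1$, and active on $C_0$ if $\epsilon_j=-1$. On $C_0$ the network therefore equals $-\sum_iA_iP_i\hat x$, while the labels are $-B\hat x$. Since $C_0$ affinely spans $\mathbb R^r$, the two matrices agree. ∎

### 8.3 Variables and Constraints

Write $D_i=P_i-P_i^0$. By stacking blocks of $\rho$ rows in the $A_i$ and in $B$, we can impose any list of rational matrix equations $\sum_iM_iD_i=M_0$, as long as the column spaces satisfy the hypothesis of Lemma 11.

**Variables.** Each variable $Z_i$ of $\Phi$ gets one *variable bundle*. Express $D_i$ in a rational basis in which $P_i^0=\operatorname{diag}(1,0,\dots,0)$. We want all entries outside the upper left $2\times2$ block to vanish, and we want $(D_i)_{21}-(D_i)_{12}=2(D_i)_{22}$. Define the linear functions
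$$z_i=(D_i)_{22},\qquad t_i=\tfrac12\bigl((D_i)_{12}+(D_i)_{21}\bigr).$$
If these requirements hold and $\operatorname{tr}D_i=0$, the upper left block of $P_i$ is
$$\begin{pmatrix}1-z_i&t_i-z_i\\ t_i+z_i&z_i\end{pmatrix}.\tag{2}$$
Its trace is $1$ and its determinant is $z_i-t_i^2$. So $P_i$ is a rank-one idempotent if and only if $z_i=t_i^2$.

For a rational $\varepsilon\in(0,1]$ fixed below, we read $t_i$ as $\varepsilon Z_i$. The equations $Z_a=1$, $Z_a+Z_b=Z_c$ and $Z_a^2=Z_b$ become
$$t_a=\varepsilon,\qquad t_a+t_b=t_c,\qquad z_a=\varepsilon t_b .$$
Altogether we have $J=O(n)$ scalar linear equations. In the standard basis they read
$$\sum_{i\text{ variable}}\operatorname{tr}(M_{li}D_i)=\gamma_l\qquad(l=1,\dots,J).\tag{3}$$
Here $\gamma_l\in\{0,\varepsilon\}$, and the rational matrices $M_{li}$ are bounded independently of $\varepsilon$.

**Scalar Equations.** To turn a matrix equation into a scalar one, we absorb its traceless part. Let
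$$T_i=\{va_i : v\in\mathbb R^\rho,\ a_iv=0\}.$$
Every matrix in $P_i^0+T_i$ is a rank-one idempotent.

**Lemma 12.** *Any $\rho+1$ of the spaces $T_i$ sum to the space of traceless matrices.*

*Proof.* The matrices in $T_i$ are traceless. Suppose $\operatorname{tr}(MD)=0$ for all $D\in T_i$. Then $a_iMv=0$ whenever $a_iv=0$, so $a_i$ is a left eigenvector of $M$. A matrix with $\rho+1$ eigenvectors, any $\rho$ of which are independent, is scalar. Thus the annihilator of the sum consists exactly of the scalar matrices. ∎

For each $l\in\{1,\dots,J\}$ we add a group $G_l$ of $\rho+1$ bundles. We also add a group $G_0$ of $2(\rho+1)$ bundles. This makes $K=O(n)$ in total. We impose
$$\sum_{i\text{ variable}}M_{li}D_i+\sum_{i\in G_l}D_i=\frac{\gamma_l}{\rho}I\qquad(l=1,\dots,J),\tag{4}$$
$$\sum_{i=1}^KD_i=0,\qquad\sum_{i=1}^K\lambda_iD_i=0.\tag{5}$$
The $\lambda_i$ are distinct positive integers, chosen as follows.

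For $i\in G_0$, we require that $(D_i)\mapsto(\sum D_i,\sum\lambda_iD_i)$ maps $\prod_{i\in G_0}T_i$ onto all pairs of traceless matrices. By Lemma 12 this holds if half of the $\lambda_i$ are $0$ and the others are $1$. Hence some maximal minor of this map is a nonzero polynomial of bounded degree in the $\lambda_i$. A search in a range of constant size finds distinct positive integers at which it does not vanish.

We then go through the other bundles one by one, and make each $\lambda_i$ larger than $\rho$ times the sum of all values chosen before it.

### 8.4 Global Construction

*Proof of Theorem 3.* The number $K$ depends only on $\Phi$ and $r$. Apply Lemma 9 with $q$ and $s$ large enough for every $r\le d$. Both are polynomial in $n$. Stack (4) and (5) into one equation $\sum_iA_iP_i=B$. By (5), $A_i$ contains the blocks $I$ and $\lambda_iI$. So it has rank $\rho$, and the column spaces pairwise intersect in $\{0\}$. We return the labels of Lemma 11 and $m=\rho K$.

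Suppose $\Phi$ has a solution. Define the matrices of the variable bundles by (2), with $t_i=\varepsilon Z_i$ and $z_i=t_i^2$. Then (3) holds, so by Lemma 12 we can solve (4) with $D_i\in T_i$ for $i\in G_l$. All $D_i$ chosen so far are traceless, so we can solve (5) with $D_i\in T_i$ for $i\in G_0$. In both steps we use rational right inverses that do not depend on $\varepsilon$. As $|Z_i|\le16$, all entries of all $D_i$ are bounded by $H\varepsilon$, for a number $H$ that is computable in polynomial time and independent of $\varepsilon$. We fix $\varepsilon<\eta/H$. Then every $P_i$ is admissible, and Lemma 11(1) gives a fit.

Conversely, a fit gives idempotents satisfying (4) and (5). The trace of an idempotent is its rank, so $\operatorname{tr}D_i$ is an integer of absolute value less than $\rho$. Take the trace of the second equation in (5). The growth of the $\lambda_i$ forces $\operatorname{tr}D_i=0$ for all $i\notin G_0$. Taking traces in (4) now gives (3). Each variable bundle thus has a rank-one matrix of the form (2), so $z_i=t_i^2$. Hence $Z_i=t_i/\varepsilon$ solves $\Phi$. ∎

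## 9 ∃ℝ-Hardness with Two Outputs

This section is independent of Section 8.

### 9.1 The Stripe Gadget

For $\alpha<\beta$, two neurons compute the function $F_{\alpha\beta}\colon\mathbb R\to\mathbb R^2$ given by
$$F_{\alpha\beta}(s)=\frac{(1,\beta)\,\mathrm{ReLU}(s-\alpha)-(1,\alpha)\,\mathrm{ReLU}(s-\beta)}{\beta-\alpha}
=\begin{cases}(0,0)&s\le\alpha,\\[2pt] \frac{s-\alpha}{\beta-\alpha}(1,\beta)&\alpha\le s\le\beta,\\[2pt] (1,s)&s\ge\beta.\end{cases}$$
Outside $[\alpha,\beta]$, its values do not reveal $\alpha$ and $\beta$.

**Definition 13.** A *stripe system* is a simple bipartite graph with a matrix $A_e\in\mathrm{GL}_2(\mathbb Q)$ for each edge $e$, a number $\sigma_e(v)\in\{0,1\}$ for each endpoint $v$ of $e$, and a vector $b_v\in\mathbb Q^2$ for each vertex $v$. A *solution* consists of reals $\alpha_e<\beta_e$ such that
$$\sum_{e\ni v}A_eF_{\alpha_e\beta_e}(\sigma_e(v))=b_v\quad\text{for all }v.\tag{6}$$

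### 9.2 Links and Pipes

A *link* is a relation of the form
$$\bigl\{(AF_{\alpha\beta}(\sigma)+a,\ AF_{\alpha\beta}(\sigma')+a') : \alpha<\beta\bigr\},$$
with $A\in\mathrm{GL}_2(\mathbb Q)$, $a,a'\in\mathbb Q^2$ and $\sigma,\sigma'\in\{0,1\}$. We call the two components of a pair its *entry* and its *exit*. A link remains a link if we reverse it, translate its entries or its exits by a rational vector, or apply one rational affine bijection to both. A *chain* is a composition of an even number of links.

**Definition 14.** Let $h$ be a polynomial and $\mathcal I$ a compact interval. A chain is a *pipe for $h$ on $\mathcal I$* if the following hold.

- (P1) Every pair $(z,z')$ in the chain satisfies $z'_1\le z_1$. If equality holds, then $z'=z$ and $z_2=h(z_1)$.
- (P2) For every $t\in\mathcal I$, the chain contains $(z,z)$ with $z=(t,h(t))$. The parameters $\alpha,\beta$ of its links can be chosen bounded independently of $t$.

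**Lemma 15.** *There is a pipe for every rational polynomial of degree at most two on every compact interval.*

*Proof.* If the first coordinate of $F_{\alpha\beta}(\sigma)$ lies in $(0,1)$, then $\alpha<\sigma<\beta$, and this value determines $\alpha$ and $\beta$. In particular, for $0<a<1$ and $b>0$, we have $F_{\alpha\beta}(0)=(a,b)$ exactly when
$$\alpha=-\frac b{1-a},\qquad\beta=\frac ba.\tag{7}$$
The only other values of $F_{\alpha\beta}(0)$ are $(0,0)$ and $(1,0)$.

*Filters.* Take $\sigma=\sigma'=0$ and equal translations. The link is then the identity on a set that lies between an open half-strip and its closure. Every open rational box $U$ is the intersection of two open half-strips. So two links give the identity on a set between $U$ and $\overline U$. We call this a *filter* for $U$. By (7), its parameters are continuous on $U$.

*A nonlinear link.* Take $\sigma=0$ and $\sigma'=1$. If $0<a<1$ and $b>a$, then $\beta>1$ in (7), and
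$$F_{\alpha\beta}(1)=\Bigl(a+\frac{a(1-a)}b,\ b+1-a\Bigr).$$
Let $A$ be the map $(a,b)\mapsto(x,t)=(b,b-a)$. It sends this exit to $(t+1,\,t(t+1)/x)$. After translating the exit, the link acts as
$$g(x,t)=\Bigl(t,\frac{t(t+1)}x\Bigr)\qquad\text{on }\ \Omega=\{0<t<x<t+1\}.$$
This is a homeomorphism onto an open set. An entry in $\Omega$, or an exit in $g(\Omega)$, determines $\alpha$ and $\beta$ uniquely and continuously. So the link is exactly $g$ for entries in $\Omega$, and its reverse is exactly $g^{-1}$ for entries in $g(\Omega)$.

*Lines.* By translations we obtain the first map below. By applying $\operatorname{diag}(9/2,3)$ to entries and exits, and then translating, we obtain the second:
$$g_1(x,s)=\Bigl(s,\frac{(s+2)(s+3)}x\Bigr)\quad\text{on }\{0<s+2<x<s+3\},$$
$$g_2(x,s)=\Bigl(\frac{3s}2,\frac{3(s+1)(s+4)}{2x}\Bigr)\quad\text{on }\{0<s+1<\tfrac{2x}3<s+4\}.$$
Both domains contain $z^0=(5/2,0)$, and both maps send $z^0$ to $(0,12/5)$. Near $z^0$, the composition $\psi=g_2^{-1}\circ g_1$ is
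$$\psi(x,s)=\Bigl(x-\frac{x\,s^2}{3(s+2)(s+3)},\ \frac{2s}3\Bigr).$$
It fixes the points with $s=0$ and strictly decreases the first coordinate of all others. Put a filter for a small box around $z^0$ in front of these two links. The result is a pipe with four links for $h=0$ on a short interval around $5/2$. The bound in (P2) follows from continuity and compactness.

*Parabolas.* Let $\theta$ be the translation taking $z^0$ to $(0,12/5)$. Near $z^0$, consider
$$\chi=g_1^{-1}\circ(\theta\circ\psi\circ\theta^{-1})\circ g_1 .$$
The second coordinate of $z$ is the first coordinate of $g_1(z)$. So $\chi$ never increases the second coordinate. It preserves it exactly when $g_1(z)$ has second coordinate $12/5$, that is, when
$$x=\tfrac5{12}(s+2)(s+3),$$
and then $\chi(z)=z$. Put a small filter in front and swap the coordinates. This gives a pipe with six links for a polynomial of degree two on a short interval.

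*Rescaling.* Rational maps $(t,y)\mapsto(\lambda t+\mu,\ \kappa y+\lambda't+\mu')$ with $\lambda>0$ and $\kappa\ne0$ turn pipes into pipes. We choose $\lambda,\mu$ to cover the given interval, and then $\kappa,\lambda',\mu'$ to obtain the given polynomial. ∎

### 9.3 Connecting the Pipes

**Lemma 16.** *There is an absolute integer constant $R\ge1$ such that $\Phi$ can be turned in polynomial time into a stripe system with the following properties. It has $O(n)$ vertices and edges, and all $A_e$ and $b_v$ come from a fixed finite set. If $\Phi$ is solvable, the system has a solution with all $|\alpha_e|,|\beta_e|\le R$. If the system has any solution, $\Phi$ is solvable.*

*Proof.* *Rewriting the equations.* Replace each equation $Z^2=Z'$ by
$$V+W=Z,\qquad Z'+W=V,\qquad V-W=(V+W)^2$$
with new variables $V,W$. Their values $(Z\pm Z')/2$ lie in $[-16,16]$. Now each equation has the form
$$S-Z=h(S+Z),\tag{8}$$
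where $Z$ is a variable, $S$ is a sum of at most two variables, and $h(t)\in\{0,-1,t^2\}$. For $Z=1$, the sum $S$ is empty and $h=-1$.

Call the present variables *originals*. Replace each occurrence of an original $Z$ inside a sum $S$ by a new *copy* $U$, and add the equation $U-Z=0$. Every equation now has the form (8), with $Z$ an original and $S$ a sum of copies. Every copy occurs in exactly two equations.

*A circulation problem.* For each equation create a directed arc with two new end nodes. Call it a *junction* and mark it with $h$. For each variable, join the junctions of its equations into a directed cycle, using new arcs from the head of one junction to the tail of the next. Mark these arcs with $h(t)=-t$ for an original and with $h(t)=t$ for a copy. A *circulation* assigns to each arc a vector $(t,h(t))$ such that inflow equals outflow at every node.

A solution gives a circulation with $|t|\le48$. Send $Z(1,-1)$ around the cycle of each original $Z$, and $U(1,1)$ around the cycle of each copy $U$. A junction then carries $(S+Z,S-Z)$, which lies on its curve by (8).

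Conversely, take any circulation. The vectors $(1,1)$ and $(1,-1)$ are independent. So at each junction the original enters and leaves with the same value, and so does the sum of the copies. Hence each original has one value along its cycle. The cycle of a copy has just two connecting arcs. They carry the same value, because the copy is the only one at the junction that defines it. The junctions now enforce (8).

*The stripe system.* Fix one pipe on $[-48,48]$ for each of the five marks. Replace each arc by a path with one edge per link of its pipe. The $i$-th edge gets the numbers $\sigma,\sigma'$ of the $i$-th link, and $(-1)^i$ times its matrix. All paths have length four or six, so the graph is simple and bipartite. Its degree is at most four.

Since the signs alternate, we can choose $b_v$ at an inner vertex so that (6) equates the exit of one link with the entry of the next. Up to constants, a pipe with entry $z$ and exit $z'$ contributes $-z$ at its tail and $z'$ at its head. So we can choose $b_v$ at each node so that (6) equates the sum of the incoming exits with the sum of the outgoing entries.

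By (P2), a circulation with $|t|\le48$ gives a solution bounded by a constant $R$. Conversely, given a solution, add the first coordinates of the equations at all nodes. This yields
$$\sum_{\text{pipes}}(z_1-z_1')=0.$$
By (P1), every term is nonnegative, and hence zero. Again by (P1), each pipe has $z'=z=(z_1,h(z_1))$. We have found a circulation. ∎

### 9.4 Placing the Stripes

Let $\nu=O(n)$ bound the numbers of vertices and of edges of the stripe system. Let $X\subset\mathbb Q^d$ with $d\ge2$. The *projection* of a point consists of its first two coordinates. We need two properties of $X$.

**(F)** There are points $p_1,\dots,p_\nu,q_1,\dots,q_\nu\in X$, called a *frame*, whose projections are within $\ell_\infty$-distance $1/(100\nu)$ of
$$\Bigl(0,\ \frac13+\frac i{6\nu}\Bigr)\ \text{ for }p_i,\qquad\Bigl(1,\ \frac12+\frac j{6\nu}\Bigr)\ \text{ for }q_j.$$
No third point of $X$ projects onto the line through the projections of $p_i$ and $q_j$.

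**(D)** There is a measure $\mu$, the product of the uniform measure on $[0,1]^2$ and an absolutely continuous probability measure $\mu'$ on $\mathbb R^{d-2}$, with the following property. Every two-output network $\Delta$ with at most $8\nu$ neurons that vanishes on all but at most $\nu$ points of $X$ satisfies $\mu(\Delta\ne0)\le10^{-4}\nu^{-5}$.

For $d=2$ the factor $\mu'$ is absent. Put $\gamma=1/(10\nu)$ and $\tau=10^{-3}\nu^{-4}$.

Identify the two vertex classes with subsets of the $p_i$ and of the $q_j$. The projected line of an edge $e$ is the graph of an affine function $\ell_e$ with slope less than $1$ in absolute value. Since $\frac16-\frac4{100}>\frac1{10}$, property (F) implies the following.

- The values of $\ell_e$ on $[0,1]$ lie in $[1/4,3/4]$.
- For $e\ne e'$, the functions $\ell_e$ and $\ell_{e'}$ differ by at least $\gamma$ at $0$ or at $1$.
- Every vertex $v\notin e$ satisfies $|v_2-\ell_e(v_1)|\ge\gamma$.

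Let $\omega_e$ be the affine function with $\omega_e(v_1)=\sigma_e(v)$ for both endpoints $v$ of $e$. Then $|\omega_e|\le2$ on $[-0.01,1.01]$. Define
$$s_e(x)=\omega_e(x_1)+\Lambda\bigl(x_2-\ell_e(x_1)\bigr).$$
By (F), we can compute $\Lambda\ge6/\tau$ such that $|s_e(x)|>R$ for all edges $e$ and all $x\in X\setminus e$. At the endpoints, $s_e(v)=\sigma_e(v)$. With $b_x=0$ for points that are not vertices, the labels are
$$y(x)=b_x+\sum_{e\not\ni x,\ s_e(x)>0}A_e\,(1,s_e(x))^{\mathsf T}.\tag{9}$$
Let $K\le\nu$ be the number of edges, and put $m=2K$.

**Lemma 17.** *Assume (F) and (D). Then $m$ neurons fit the labels (9) if and only if $\Phi$ is solvable. This remains true if an arbitrary affine map may be added to the network.*

*Proof.* If $\Phi$ is solvable, take a solution of the stripe system bounded by $R$. Then $\sum_eA_eF_{\alpha_e\beta_e}(s_e(x))$ fits (9).

Conversely, let $f$ be a fit, possibly with an added affine map. The network
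$$f_0=\sum_eA_eF_{-1,1}(s_e)$$
fits all points other than the vertices. An affine map to $\mathbb R^2$ costs at most four neurons, so (D) applies to $\Delta=f-f_0$. Since $\Delta$ is piecewise affine, it vanishes in a neighborhood of $\mu$-almost every one of its zeros.

*Step 1: test segments.* Draw one point $z$ from $\mu'$. For each edge, independently draw $\xi_e$ uniformly from $[0,1]$ and $\tau_e^+,\tau_e^-$ uniformly from $[\tau,2\tau]$. The *test segment* of $e$ joins the two points
$$x_e^\pm=\bigl(\xi_e,\ \ell_e(\xi_e)\pm\tau_e^\pm,\ z\bigr).$$
We claim that with positive probability all of the following hold.

- (a) $\Delta$ vanishes near every $x_e^\pm$, and no non-constant $w_j$ vanishes at one of these points.
- (b) $|\ell_e(\xi_e)-\ell_{e'}(\xi_e)|>3\tau$ for all $e\ne e'$.
- (c) No neuron of $f$ switches on two test segments.

Each $x_e^\pm$ has density at most $1/\tau$ with respect to $\mu$. So (a) fails with probability at most $2K\cdot10^{-4}\nu^{-5}/\tau\le0.2$.

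For (b) and (c) we use a simple estimate. If an affine function has absolute value at least $a$ at $0$ or at $1$, then it has absolute value at most $t$ on a subset of $[0,1]$ of length at most $4t/a$. Indeed, if $t<a/2$ and this subset is nonempty, the slope is at least $a/2$ in absolute value. Thus (b) fails with probability at most $12K^2\tau/\gamma$.

Now fix $z$, a neuron, and two edges. The neuron can switch on a test segment only if its zero set in the plane given by $z$ is the graph of an affine function $\ell$. For one of the two edges, say $e$, the function $\ell-\ell_e$ has absolute value at least $\gamma/2$ at $0$ or at $1$. Switching on the segment of $e$ requires $|\ell(\xi_e)-\ell_e(\xi_e)|\le2\tau$, which has probability at most $16\tau/\gamma$. Thus (c) fails with probability at most $16K^3\tau/\gamma$.

The total is at most $0.2+0.28<1$. Fix test segments satisfying (a), (b) and (c).

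*Step 2: two neurons per edge.* We have $s_e(x_e^-)<-1$ and $s_e(x_e^+)>1$. By (b), $|s_{e'}|>1$ on the test segment of $e$ for all $e'\ne e$. By (a), subtracting the affine pieces at the two ends gives an identity of affine maps
$$\sum_{j\text{ switches}}\epsilon_jc_jw_j=A_e(1,s_e)^{\mathsf T},\tag{10}$$
where $\epsilon_j=1$ if neuron $j$ is active at $x_e^+$, and $\epsilon_j=-1$ otherwise.

The right side has rank two, so at least two neurons switch. By (c) and $m=2K$, exactly two switch, and these pairs exhaust the neurons. By (10), their functions $w_j$ form a basis of $\operatorname{span}(1,s_e)$. They are non-constant, so they equal $\kappa(s_e-\alpha_e)$ and $\kappa'(s_e-\beta_e)$ with $\kappa,\kappa'\neq0$ and $\alpha_e<\beta_e$. As $s_e$ increases along the test segment, the two signs $\epsilon_j$ are those of $\kappa$ and $\kappa'$.

The function $\mathrm{ReLU}(\kappa t)$ differs from $|\kappa|\,\mathrm{ReLU}(t)$ by a linear function. Moreover, (10) determines the two vectors $|\kappa|c_j$ and $|\kappa'|c_{j'}$ uniquely, so they are the coefficients in $A_eF_{\alpha_e\beta_e}$. Hence
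$$f=\sum_eA_eF_{\alpha_e\beta_e}(s_e)+f_1$$
for some affine map $f_1$.

*Step 3: the vertex equations.* The numbers $\alpha_e,\beta_e$ are values of $s_e$ on its test segment. So $|\alpha_e|,|\beta_e|\le3\Lambda\tau$. On the other hand, if $x_1\in[-0.01,1.01]$ and $|x_2-\ell_e(x_1)|\ge\gamma$, then
$$|s_e(x)|\ge\Lambda\gamma-2>3\Lambda\tau.$$
At such a point, the term of $e$ is $0$ or $A_e(1,s_e(x))^{\mathsf T}$, according to the sign of $s_e(x)$.

In particular, $\Delta=f_1$ wherever $x_1\in[0,1]$ and $x_2\in[0,1/8]$. This region has measure $1/8$, so (D) forces $f_1=0$. At a vertex $v$, the edges not containing $v$ contribute exactly as in (9). So $f(v)=y(v)$ is equation (6). By Lemma 16, $\Phi$ is solvable. ∎

### 9.5 Grids, Dense Sets and Random Samples

It remains to find a frame and to verify (D).

**Lemma 18.** *Every $\delta$-dense planar set with $\delta\le10^{-7}\nu^{-7}$ satisfies (D).*

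*Proof.* Let $\Delta$ be as in (D), and put $\delta'=3\nu\delta$. Every axis-parallel square of side $\delta'$ in $[0,1]^2$ contains $\nu+1$ points of $X$, and hence a zero of $\Delta$.

Suppose the square of side $10\delta'$ centered at $x$ lies in $[0,1]^2$ and meets no zero line of a neuron. Then $\Delta$ is affine on it. Zeros in three of its corner squares of side $\delta'$ are not collinear, so $\Delta(x)=0$.

The boundary of $[0,1]^2$ excludes an area of at most $20\delta'$, and so does each zero line. The total is at most $20(8\nu+1)\delta'\le540\nu^2\delta<10^{-4}\nu^{-5}$. ∎

*Proof of Theorem 4.* For (2), density provides points at the positions required by (F), and general position gives the rest of (F). Apply Lemmas 18 and 17.

For (1), choose a prime $L'$ with $L/2<L'\le L$, and scale the grid by $1/L'$. It is then $(1/L')$-dense, so (D) holds for large $c$. Choose the frame on the lines $x_1=0$ and $x_1=1$. Before scaling, $q_j-p_i=(L',a)$ with $0<a<L'$, which is a primitive vector. Any further lattice point on the line through $p_i$ and $q_j$ has first coordinate at most $-L'$ or at least $2L'>L$. So (F) holds, and Lemma 17 applies.

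On the scaled grid, $x_2-\ell_e(x_1)$ is an integer multiple of $L'^{-2}$, and $|\omega_e|\le2$. We may therefore take $\Lambda=(R+3)L'^2$. The labels are then polynomially bounded in $L$ and have a common denominator of size $O(L)$. Multiplying all labels by this denominator does not change the answer. ∎

*Proof of Theorem 5.* Constants may depend on $\phi$.

For each position in (F), a sample lies close enough to it with probability $\Omega(\nu^{-2})$. Three given samples have collinear projections with probability $O(2^{-b})$. Indeed, two of them share their first coordinate with probability $O(2^{-b})$. Otherwise the second coordinate of the third sample must take one particular value. So for large $c$, with probability at least $1-1/(2N)$, every position has a nearby sample and any choice of such samples is a frame.

For (D), let $\mu'$ have density $\phi$ in each coordinate. Consider a network $\Delta$ with at most $8\nu$ neurons and $\mu(\Delta\ne0)>10^{-4}\nu^{-5}$. An unrounded sample lies in $\{\Delta\ne0\}$ with probability $\Omega(\nu^{-5})$. On each axis-parallel line this set has $O(\nu)$ boundary points. Rounding the independent coordinates one at a time therefore changes the probability by $O(d\nu2^{-b})$, and it remains $\Omega(\nu^{-5})$.

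We use two standard facts.

- A family of sets with $p$ real parameters, whose membership test takes $t$ arithmetic operations and comparisons, has VC dimension $O(pt)$ [18]. For the sets $\{\Delta\ne0\}$, this is $O(d^2\nu^2)$.
- For VC dimension $V$, a sample of size $O(\varepsilon^{-1}(V\log(1/\varepsilon)+\log(1/\eta)))$ meets all sets of probability at least $\varepsilon$, except with probability $\eta$ [8].

Split the sample into $\nu+1$ parts of nearly equal size. For large $c$, with probability at least $1-1/(2N)$, every part meets every set $\{\Delta\ne0\}$ considered above. The samples are distinct, as no three projections are collinear. So each such $\Delta$ is nonzero on at least $\nu+1$ points of $X$, which is (D).

The same $\nu$ serves all sentences of length $n$, and Lemma 17 completes the proof. ∎

## 10 Algebraic Universality

*Proof of Corollary 6.* After multiplying $\zeta$ by a nonzero rational, we may assume $|\zeta|<1$. Choose a nonzero rational polynomial $p$ and rationals $-1\le a<\zeta<b\le1$ such that $\zeta$ is the only root of $p$ in $[a,b]$. Scale $p$ so that the absolute values of its coefficients sum to at most one. Consider
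$$p(Z)=0,\qquad Z-a=U^2,\qquad b-Z=V^2.$$
Rational multiples can be expressed by additions, and products by additions and squares, with all values in $[-16,16]$. This gives a solvable square system in which every solution has $Z=\zeta$. Apply the reduction of Section 8 or 9 to it. The resulting instance has an exact fit.

Let $\mathbb F$ be the field generated by the weights and biases of any exact fit. In Lemma 11, the matrices $P_i$ are obtained from these numbers by field operations, and hence so is the recovered solution. In Lemma 17, we have $\alpha_e,\beta_e\in\mathbb F$, so the circulation and the recovered solution lie in $\mathbb F$ as well. In both cases $\zeta\in\mathbb F$. ∎
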